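\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fc}{\mathfrak c}
\newcommand{\sA}{\mathscr A}
\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}

\begin{document}
\title{\Large\bf Physically realizable quantum stochastic linear quadratic control:\\ The sharp limit of feedback stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
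\maketitle

\noindent{\bf Abstract.}
We study the long-run linear quadratic control of a finite-level Markovian open quantum system when the control must be produced by a physical device. The device may have any memory and may use the accessible output fields. It acts on the system through a bounded Hamiltonian whose mean square force is at most $g^2$. For every such system, and every cost observable $M\ge0$ with one-dimensional kernel, we prove that the optimal cost is $(\fc+o(1))/g$ as $g\to\infty$, and we give a variational formula for $\fc$. The dynamics enter this formula only through the matrix $\Gamma$ of undetected excitation rates. If $M$ and $\Gamma$ commute, then $\fc=\frac{3\pi}{5\sqrt5}\{\tr(M\Gamma)^{2/3}\}^{3/2}$. For a thermally damped two-level system with no accessible output, we find the optimal cost in closed form for every $g$ and construct an optimal controller. The proofs rest on a Jordan--Wigner transformation that turns the lost fields into Fermion noise.

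\medskip
\noindent{\bf 2020 AMS Subject Classification:} 49N10; 81Q93; 81S25; 93E20.

\noindent{\bf Keywords.} Quantum stochastic linear quadratic control; Physical realizability; Coherent feedback; Fermion noise; Cooling limit.

\section{Introduction}

Open systems in quantum optics and circuit quantum electrodynamics are modelled by quantum stochastic differential equations \cite{GC,HP1}. A basic task of quantum control is to hold such a system near a chosen pure state while the environment drives it away. Cooling and the stabilization of entangled states are both of this kind. Wang, Wang and Zhao \cite{WWZ} posed a linear quadratic problem for equations driven by Fermion Brownian motion, and related optimal feedback to a Riccati equation. In that theory the controls fill a linear space. The forces of a physical device are more restricted: they preserve the algebraic relations between observables, and they cannot depend on radiation that has escaped. We determine the best long-run performance under these restrictions, asymptotically for all finite-level systems and exactly for a thermally damped two-level system.

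We first fix the notation. Inner products are linear in the second variable, and $\{X,Y\}=XY+YX$. Let $\fh=\mathbb C^N$ with $N\ge2$, let $H_0=H_0^*$, and let $L_1,\dots,L_d$ be operators on $\fh$. These data form the \emph{plant}. Its Lindblad generator is
\[
\mathcal G X=i[H_0,X]+\sum_{k=1}^d\Big(L_k^*XL_k-\tfrac12\{L_k^*L_k,X\}\Big).
\]
Let $\mathcal F$ be the symmetric Fock space over $L^2(\mathbb R^+;\mathbb C^d)$, with annihilation, creation and number processes $\sA_k,\sA_k^*,\Lambda_k$. Fix $0\le d_0\le d$. The outputs of the channels $k\le d_0$ are \emph{lost}, and the others are \emph{accessible}.

\begin{defn}\label{def-controller}
A \emph{controller} consists of a separable Hilbert space $\mathcal K$, a unit vector $\psi\in\fh\otimes\mathcal K$, and a strongly measurable, locally bounded family of bounded self-adjoint operators $H(t)$ on $\mathcal H=\fh\otimes\mathcal K\otimes\mathcal F$. The operator $H(t)$ acts only on $\fh$, on $\mathcal K$, and on the part of $\mathcal F$ that belongs to the accessible channels and to the interval $[0,t]$.
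\end{defn}

Clocks, measuring devices and cold baths can all be placed in $\mathcal K$, and the free evolution of the device is absorbed in the time dependence of $H$. Thus the definition covers both coherent and measurement-based feedback, provided that the plant is acted on by a bounded Hamiltonian. The closed loop is the unitary solution of
\begin{equation}\label{HP}
dU=\Big\{\sum_k(L_k\,d\sA_k^*-L_k^*\,d\sA_k)-\Big(iH_0+iH(t)+\tfrac12\sum_kL_k^*L_k\Big)dt\Big\}U,\qquad U(0)=I.
\end{equation}
Let $\Omega$ be the product of $\psi$ and the Fock vacuum. For an operator $X$ on $\fh$, put
\[
x_X(t)=U(t)^*XU(t)\Omega,\qquad u_X(t)=U(t)^*\,i[H(t),X]\,U(t)\Omega .
\]
The vector $u_X$ represents the force exerted on $X$. For an adapted vector process $f$, write $\int f\,dW_k$ for the It\^o integral $\int d\sA_k^*f$. Under the usual identification of Fock spaces, this is the It\^o--Clifford integral \cite{BSW,HP2}. Then
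\begin{equation}\label{state}
dx_X=\{x_{\mathcal GX}+u_X\}dt+\sum_kx_{[X,L_k]}\,dW_k .
\end{equation}
As $X$ runs through a basis, \eqref{state} becomes a system $dx=(Ax+u)dt+\sum_kC_kx\,dW_k$ of the type considered in \cite{WWZ}.

Let $M\ge0$ be an operator on $\fh$ whose kernel is spanned by a unit vector $e_0$, the target. Put $\fe=e_0^\perp$, and let $Q$ be the projection onto $\fe$. Choose an orthonormal basis $e_1,\dots,e_{N-1}$ of $\fe$ with $Me_j=m_je_j$, and set $a_j=|e_0\rangle\langle e_j|$. The state cost and the control effort are
\begin{align}
\mathcal J&=\limsup_{T\to\infty}\frac1T\int_0^T\sum_jm_j\|x_{a_j}(t)\|^2dt,\label{J}\\
\mathcal E&=\limsup_{T\to\infty}\frac1T\int_0^T\sum_j\big(\|u_{a_j}(t)\|^2+\|u_{a_j^*}(t)\|^2\big)dt.\label{E}
\end{align}
The integrand of \eqref{J} is the expectation of $M$ at time $t$. For $M=Q$ it is the infidelity. The effort does not depend on the orthonormal basis of $\fe$. An exchange coupling of rate $g$ between two qubits has $\mathcal E=g^2$.

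\medskip
\noindent\textbf{Problem (RLQ).} For $g>0$, find $V(g)=\inf\{\mathcal J;\ \mathcal E\le g^2\}$, the infimum being over all controllers.

\begin{defn}\label{def-markov}
A \emph{Markov controller of dimension $n$} consists of a self-adjoint operator $H$ on $\fh\otimes\mathbb C^n$, finitely many damping operators $C_l$ on $\mathbb C^n$, and a unitary $S$ on $\mathbb C^n$ that is applied at each count in an accessible channel. The joint state obeys the Lindblad equation with Hamiltonian $H_0+H$ and jump operators $L_k$ $(k\le d_0)$, $SL_k$ $(k>d_0)$ and $C_l$.
\end{defn}

These are controllers in the sense of Definition \ref{def-controller}, by Lemma \ref{lem-markov}. The matrix of undetected excitation rates is the operator on $\fe$ given by
\[
\Gamma=\sum_{k\le d_0}|\ell_k\rangle\langle\ell_k|,\qquad \ell_k=QL_ke_0 .
\]
Let $\mathfrak X$ be the set of functions $\chi(\tau)=\int e^{-i\omega\tau}\nu(d\omega)$, where $\nu$ is a Borel measure on $\mathbb R$ with values in the nonnegative operators on $\fe$, $\nu(\mathbb R)=I$, and $\int\omega^2\tr\nu(d\omega)\le1$. Define
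\begin{equation}\label{c}
\mathcal I(\chi)=\int_0^\infty\tr\big(M\chi(\tau)\Gamma\chi(\tau)^*\big)d\tau,\qquad \fc=\inf_{\chi\in\mathfrak X}\mathcal I(\chi).
\end{equation}

Our first result holds for every plant and every choice of lost channels.

\begin{thm}\label{thm-main}
Let $M\ge0$ and $\ker M=\mathbb Ce_0$.
\begin{description}
\item[(i)] $\lim_{g\to\infty}gV(g)=\fc$. For each $\varepsilon>0$ there is an $n$ such that, for all large $g$, some Markov controller of dimension $n$ has $\mathcal E\le g^2$ and $\mathcal J\le(\fc+\varepsilon)/g$ from every initial state.
\item[(ii)] If $M\Gamma=\Gamma M$ on $\fe$, then
\begin{equation}\label{closed}
\fc=\frac{3\pi}{5\sqrt5}\,\Big\{\tr\big[(M\Gamma)^{2/3}\big]\Big\}^{3/2}.
\end{equation}
\item[(iii)] If $M\Gamma=\Gamma M\ne0$, and $V_n$ denotes the value over Markov controllers of dimension at most $n$, then $\liminf_{g\to\infty}gV_n(g)>\fc$ for every $n$.
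\end{description}
\end{thm}

Formula \eqref{closed} always applies to the infidelity $M=Q$. Since $\fc$ is monotone in $M$, it also shows that $\fc$ is always finite, and is positive exactly when $\Gamma\neq0$. Minimizing $V(g)+rg^2$ over $g$ gives the penalized form of the theorem:
\[
\inf(\mathcal J+r\mathcal E)=\{3(\fc/2)^{2/3}+o(1)\}\,r^{1/3},\qquad r\downarrow0 .
\]

Our second result holds at every strength of control. For $0<\theta<\pi$, put
\begin{equation}\label{param}
\sigma_\theta=\sin\theta-\theta\cos\theta,\qquad q_\theta=\frac{\sin^3\theta}{3\sigma_\theta},\qquad
g_\theta^2=\frac1{12}\Big\{1+\frac{\pi^2(q_\theta-\cos^2\theta)}{\sigma_\theta^2}\Big\}.
\end{equation}
The number $g_\theta^2$ is positive by Lemma \ref{lem-F}. It tends to $\infty$ as $\theta\to0$ and to $0$ as $\theta\to\pi$, so $g_\theta$ takes every positive value.

\begin{thm}\label{thm-qubit}
Let $N=2$, $a=a_1$, $M=a^*a$, $H_0=\omega_0M$, $L_1=\sqrt{\gamma_\downarrow}\,a$ and $L_2=\sqrt{\gamma_\uparrow}\,a^*$, where $\gamma=\gamma_\downarrow+\gamma_\uparrow>0$. Assume that both channels are lost. Then
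\begin{equation}\label{exact}
V(\gamma g_\theta)=\frac{\gamma_\uparrow}{\gamma}\,(1-q_\theta),\qquad0<\theta<\pi .
\end{equation}
The value is attained, from every initial state of the plant, by a coupling $H(t)=a^*\otimes b(t)+a\otimes b(t)^*$. Here $b(t)$ is the annihilation field of a free Fermion reservoir with compact spectrum, which starts in its vacuum.
\end{thm}

Optimal measurement feedback for linear quantum systems goes back to Belavkin; see \cite{EB}. James, Nurdin and Petersen \cite{JNP,NJP} introduced physical realizability into controller design, for linear plants and linear controllers. Hamerly and Mabuchi \cite{HM} optimized such controllers for the cooling of oscillators. The closest work on general plants that we know is by Wang, Vinjanampathy, Strauch and Jacobs \cite{WVSJ}; see also \cite{JWW}. They bound the norm of the interaction, and give analytical and numerical evidence that a particular protocol maximizes the ground-state population. Our cost is a time average and our constraint is on the force, so we do not settle their conjecture. To our knowledge, no sharp bound over all controllers was known for the long-run cost of a finite-level plant with lost outputs.

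There are three obstacles.
\begin{itemize}
\item The realizable forces do not form a linear space, and the usual Riccati feedback is not among them. For the qubit it would give a cost of order $g^{-2}$, whereas the true order is $g^{-1}$ (Remark \ref{rem-riccati}).
\item The noise in \eqref{state} is multiplicative, and the operator $H(t)$ is arbitrary. There is no finite closed system of moment equations.
\item The effort is bounded only on average, so a controller may act very strongly on rare events. A speed limit based on $\|H(t)\|$ is therefore not available.
\end{itemize}

We multiply the observables of the plant by the parity of the lost fields. This is the boson--fermion correspondence of Hudson and Parthasarathy \cite{HP2}. The new observables anticommute with the lost output. By the input--output relation of Gardiner and Collett \cite{GC}, their response to the noise is then given by their own correlation function. Time averages of this function are positive definite, which leads to \eqref{c}. For the qubit the transformed noise is additive, and the lower bound follows by completing a square.

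Two further ideas are classical. The scalar extremal problem behind $3\pi/(5\sqrt5)$ was solved by Hodges and Lehmann \cite{HL}. Gislason, Sabelli and Wood \cite{GSW} found the same constant in a time--energy uncertainty relation for closed systems. The function used for the qubit comes from the Bode--Fano sum rules for broadband matching \cite{Fano}, and it plays the role of Kalman's return difference \cite{Kalman}.

Section \ref{sec-pre} collects the preliminary lemmas, and Section \ref{sec-resp} proves the response identity. Section \ref{sec-main} contains the proofs of the two theorems. Two lemmas of Section \ref{sec-pre} are proved in the Appendix.

\section{Preliminaries}\label{sec-pre}

Below, $\mathcal C$ denotes a constant that depends only on the plant and on $M$. For $H=0$, equation \eqref{HP} has a unitary adapted solution $U_0$ \cite{HP1}. In general $U=U_0U_1$, where $U_1$ solves the ordinary equation $\dot U_1=-iU_0^*HU_0U_1$.

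We use the quantum It\^o product formula for bounded adapted processes whose coefficients are bounded operators with locally integrable norms (square integrable for $d\sA_k$ and $d\sA_k^*$, locally bounded for $d\Lambda_k$). Such processes form an algebra, and the formula holds on the whole space \cite{Attal}. Integrals against $d\sA_k$ and $d\Lambda_k$ annihilate $\Omega$.

Let $\Lambda=\sum_{k\le d_0}\Lambda_k$, and let $\Upsilon(t)=(-1)^{\Lambda(t)}$ be the parity of the lost channels on $[0,t]$. It is a self-adjoint unitary, it commutes with $H(t)$, and $d\Upsilon=-2\Upsilon d\Lambda$. We call a bounded operator $X$ \emph{available at time $t$} if it acts on the same factors as $H(t)$ in Definition \ref{def-controller}. For such $X$, put
\[
z_X(t)=U(t)^*X\Upsilon(t)U(t)\Omega,\qquad v_X(t)=z_{i[H(t),X]}(t).
\]
With $\Psi(t)=U(t)\Omega$, we have
\begin{equation}\label{equal}
\langle z_X(t),z_{X'}(t)\rangle=\langle\Psi(t),X^*X'\Psi(t)\rangle .
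\end{equation}
Hence $x,u$ may be replaced by $z,v$ in \eqref{J} and \eqref{E}.

\begin{lem}\label{lem-twist}
For a bounded operator $X$ on $\fh\otimes\mathcal K$, put $\widetilde{\mathcal G}X=\mathcal GX-2\sum_{k\le d_0}L_k^*XL_k$. Then
\begin{equation}\label{twist}
dz_X=\{z_{\widetilde{\mathcal G}X}+v_X\}dt-\sum_{k\le d_0}z_{\{X,L_k\}}\,dW_k+\sum_{k>d_0}z_{[X,L_k]}\,dW_k .
\end{equation}
In particular, for $0\le t-r\le1$,
\begin{equation}\label{incr}
\Big\|z_X(t)-z_X(r)-\int_r^tv_X(s)ds\Big\|\le\mathcal C\|X\|\sqrt{t-r}.
\end{equation}
\end{lem}

\begin{proof}
Write \eqref{HP} as $dU=d\Theta\,U$. The product formula gives
\[
d(U^*X\Upsilon U)=U^*\Upsilon\big\{(1+d\Theta^*)X(1-2d\Lambda)(1+d\Theta)-X\big\}U .
\]
Inside the braces, the coefficient of $d\sA_k^*$ is $[X,L_k]$ for $k>d_0$, and $[X,L_k]-2XL_k=-\{X,L_k\}$ for $k\le d_0$. The coefficient of $dt$ is $\widetilde{\mathcal G}X+i[H(t),X]$. Applying this identity to $\Omega$ gives \eqref{twist}. The estimate follows from $\|z_X\|\le\|X\|$ and the It\^o isometry.
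\end{proof}

The next inequality is known \cite{HL,GSW}. We include its short proof.

\begin{lem}\label{lem-parabola}
Let $\nu$ be a probability measure on $\mathbb R$ with $\int\omega^2d\nu=s^2<\infty$, and let $\chi(\tau)=\int e^{-i\omega\tau}d\nu$. Then
\[
\int_0^\infty|\chi(\tau)|^2d\tau\ge\frac{3\pi}{5\sqrt5\,s}.
\]
For $s>0$, equality holds if and only if $\nu$ has the density $\rho_*(\omega)=\frac3{4\beta}(1-\omega^2/\beta^2)_+$ with $\beta=\sqrt5\,s$.
\end{lem}

\begin{proof}
If the integral is finite, then $\nu$ has a density $\rho\in L^2$, and the integral equals $\pi\int\rho^2$. The densities $\rho$ and $\rho_*$ have the same second moment. Also $\rho_*\ge\frac3{4\beta}(1-\omega^2/\beta^2)$, with equality on the support of $\rho_*$. Thus $\int\rho\rho_*\ge\int\rho_*^2=3/(5\beta)$, and so $\int\rho^2\ge3/(5\beta)+\int(\rho-\rho_*)^2$.
\end{proof}

The following two lemmas are proved in the Appendix.

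\begin{lem}\label{lem-markov}
Every Markov controller, with any initial state, is realized by a controller in the sense of Definition \ref{def-controller}. If $\rho(t)$ solves its Lindblad equation, then for every operator $X$ on $\fh$,
\[
\|x_X(t)\|^2=\tr\big(\rho(t)X^*X\big),\qquad\|u_X(t)\|^2=\tr\big(\rho(t)[H,X]^*[H,X]\big).
\]
Moreover, if the dimension is $n$, there is a space of dimension at most $(Nn)^2$, consisting of functions on $\mathbb R^+$ and invariant under translation, that contains $s\mapsto\langle z_X(t+s),z_X(t)\rangle$ for every $t\ge0$.
\end{lem}

We write $\widehat f$ for the Laplace transform of a function on $\mathbb R^+$.

\begin{lem}\label{lem-F}
Let $0<\theta<\pi$, $\kappa=\pi/(2\sigma_\theta)$ and $P=\kappa\cos\theta+\frac12$.
\begin{description}
\item[(i)] There is a $\lambda\in L^2(\mathbb R^+)$ such that $F(s)=s+\frac12+P+\widehat\lambda(s)$ satisfies $|F(s)|\ge\kappa$ for $\re s>0$, the function $1/F$ belongs to the Hardy space $H^2$, and
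\begin{equation}\label{tight}
g_\theta^2+P^2+\|\lambda\|_{L^2}^2=\kappa^2q_\theta .
\end{equation}
\item[(ii)] There is a nonzero, compactly supported positive measure $\mu$ on $\mathbb R$, of mass $g_\theta^2$, with the following property. If $\eta(t)=\int e^{-i\omega t}d\mu$, then the solution of $\dot G=-\frac12G-\eta*G$, $G(0)=1$, satisfies $\int_0^\infty|G|^2dt=1-q_\theta$.
\end{description}
\end{lem}

\begin{rem}\label{rem-frame}
Suppose that all channels are lost. Then the reduced state on $\fh\otimes\mathcal K$ obeys the Lindblad equation with Hamiltonian $H_0+H(t)$, and it determines $\mathcal J$ and $\mathcal E$. Suppose also that $[H_0,M]=0$ and that $[H_0,\cdot]$ commutes with $\mathcal G$. Replacing $H(t)$ by $e^{iH_0t}H(t)e^{-iH_0t}$ then shows that $V$ is unchanged when $H_0$ is set to zero. For such plants, Theorem \ref{thm-main} needs $g$ to be large only in comparison with the damping rates.
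\end{rem}

\section{A response identity for Problem (RLQ)}\label{sec-resp}

This section expresses the fact that the controller cannot act on the lost fields. For $k\le d_0$ and $f\in L^2(\mathbb R^+)$, put
\[
w_k(f)=\int_0^\infty f(r)z_I(r)\,dW_k(r).
\]
Since $\|z_I(r)\|=1$, the maps $w_k$ are isometries with mutually orthogonal ranges.

\begin{thm}\label{thm-response}
Take any controller, and let $X$ be available at time $t$. For $k\le d_0$ and $r\le t$, define
\[
K_k(X;t,r)=\langle z_{X^*}(t),z_{L_k}(r)\rangle+\langle z_{L_k^*}(r),z_X(t)\rangle .
\]
Then, for every $f\in L^2(\mathbb R^+)$,
\begin{equation}\label{response}
\langle w_k(f),z_X(t)\rangle=-\int_0^t\overline{f(r)}K_k(X;t,r)\,dr .
\end{equation}
Consequently,
\begin{equation}\label{bessel}
\|z_X(t)\|^2\ge\sum_{k\le d_0}\int_0^t|K_k(X;t,r)|^2dr .
\end{equation}
\end{thm}

\begin{proof}
The vector $z_X(t)$ is orthogonal to It\^o integrals over $[t,\infty)$. So we may assume that $f$ is supported in $[0,t]$.

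\textbf{Step 1.} We compute the output field. The process $Y(s)=\int_0^s\overline f\,\Upsilon\,d\sA_k$ is a Fermion annihilation process \cite{HP2}. It lowers $\Lambda(s)$ by one, so it anticommutes with $\Upsilon(s)$. It satisfies $\{Y(s),Y(s)^*\}=\int_0^s|f|^2$, so it is bounded.

The operator $Y(s)$ acts only on the lost channels, and hence commutes with every coefficient of \eqref{HP}. Since $d\Theta^*+d\Theta+d\Theta^*d\Theta=0$, the product formula reduces to
\[
d(U^*YU)=U^*(dY+dY\,d\Theta)U=\overline f\,U^*\Upsilon U\,d\sA_k+\overline f\,U^*L_k\Upsilon U\,ds .
\]
Thus $Y^{\rm out}=U(t)^*Y(t)U(t)$ satisfies
\begin{equation}\label{out}
Y^{\rm out}\Omega=\int_0^t\overline{f(r)}z_{L_k}(r)dr,\qquad (Y^{\rm out})^*\Omega=w_k(f)+\int_0^tf(r)z_{L_k^*}(r)dr .
\end{equation}

\textbf{Step 2.} The operator $Y(t)$ commutes with $X$, and therefore anticommutes with $X\Upsilon(t)$. Taking the expectation of this anticommutator in $\Psi(t)$ gives
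\[
\langle(Y^{\rm out})^*\Omega,z_X(t)\rangle+\langle z_{X^*}(t),Y^{\rm out}\Omega\rangle=0 .
\]
Together with \eqref{out}, this is \eqref{response}. Bessel's inequality then gives \eqref{bessel}.
\end{proof}

\begin{rem}
The identity is of fluctuation--dissipation type. It requires neither linearity nor stationarity of the controller, and $H$ does not appear in it.
\end{rem}

\section{The main results}\label{sec-main}

\subsection{Proof of the lower bound in Theorem \ref{thm-main}}

The inequality $\liminf gV(g)\ge\fc$ is a consequence of the following proposition.

\begin{prop}\label{prop-lower}
Let $g\to\infty$ along a sequence. For each $g$ take a controller with $\mathcal E\le g^2$, and suppose that $g\mathcal J\to c_0<\infty$. Then there is a $\chi\in\mathfrak X$ with $\mathcal I(\chi)\le c_0$.
\end{prop}

\begin{proof}
\textbf{Step 1.} We define averaged correlation functions. Put
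\[
m(t)=\sum_jm_j\|z_{a_j}(t)\|^2,\qquad p(t)=\|Q\Psi(t)\|^2\le\mathcal Cm(t).
\]
For each $g$, choose $T\ge1$ so large that
\begin{equation}\label{T}
\frac1T\int_0^{T+1}m(t)dt\le\mathcal J+g^{-2},\qquad\frac1T\int_0^{T+1}\sum_j\|v_{a_j^*}(t)\|^2dt\le g^2+1 .
\end{equation}
Let $\mathbb A$ denote the average over $t\in[0,T]$. Then $\mathbb A\,p(t+s)\to0$ as $g\to\infty$, uniformly for $s\in[0,1]$.

Define $\xi(t):\fe\to\mathcal H$ by $\xi(t)e=z_{|e\rangle\langle e_0|}(t)$. By \eqref{equal}, $\xi(t)^*\xi(t)=(1-p(t))I$. Set
\begin{equation}\label{chig}
\chi_g(\tau)=\mathbb A\,\xi(t+\tau/g)^*\xi(t),\qquad\tau\ge0 .
\end{equation}

\textbf{Step 2.} We extract a limit in $\mathfrak X$. Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. By \eqref{incr}, \eqref{T} and the Cauchy--Schwarz inequality, for $\tau,\tau'\in[0,g]$,
\begin{equation}\label{equi}
\big(\mathbb A\,\|\xi(t+\tau/g)-\xi(t+\tau'/g)\|_2^2\big)^{1/2}\le|\tau-\tau'|\sqrt{1+g^{-2}}+\mathcal C\sqrt{|\tau-\tau'|/g}.
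\end{equation}
The functions $\chi_g$ are therefore bounded and locally equicontinuous. Along a subsequence they converge locally uniformly to a continuous function $\chi$ with $\chi(0)=I$.

Extend $\chi$ by $\chi(-\tau)=\chi(\tau)^*$. Shifting the averaging interval by $O(1/g)$ changes the average of a bounded function by $O(1/g)$. Hence, for finitely many $\tau_i\ge0$ and $y_i\in\fe$,
\[
\sum_{i,l}\langle y_i,\chi(\tau_i-\tau_l)y_l\rangle=\lim_g\mathbb A\,\Big\|\sum_l\xi(t+\tau_l/g)y_l\Big\|^2\ge0 .
\]
By Bochner's theorem, $\chi(\tau)=\int e^{-i\omega\tau}\nu(d\omega)$ with $\nu\ge0$ and $\nu(\mathbb R)=I$. Letting $g\to\infty$ in \eqref{equi} with $\tau'=0$ gives
\[
\int2(1-\cos\omega\tau)\tr\nu(d\omega)=2\re\tr(I-\chi(\tau))\le\tau^2 .
\]
Divide by $\tau^2$ and let $\tau\to0$. Fatou's lemma gives $\int\omega^2\tr\nu(d\omega)\le1$. Thus $\chi\in\mathfrak X$.

\textbf{Step 3.} We compare the response with $\xi^*\xi$. Let $k\le d_0$ and $\alpha_k=\langle e_0,L_ke_0\rangle$. Then
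\[
L_k=\alpha_kI+|\ell_k\rangle\langle e_0|+(L_k-\alpha_k)Q .
\]
Let $0\le t-r\le1$. By \eqref{equal},
\[
\|z_{a_j}(t)\|\le\sqrt{p(t)},\qquad\|z_{(L_k-\alpha_k)Q}(r)\|\le\mathcal C\sqrt{p(r)},\qquad|\langle z_{a_j^*}(t),z_I(t)\rangle|\le\sqrt{p(t)}.
\]
Since $v_I=0$, \eqref{incr} also gives $\|z_I(t)-z_I(r)\|\le\mathcal C\sqrt{t-r}$. Inserting these bounds in the definition of $K_k$, we obtain
\[
\big|K_k(a_j;t,r)-\langle e_j,\xi(t)^*\xi(r)\ell_k\rangle\big|\le\mathcal C\big(\sqrt{p(t)}+\sqrt{p(r)}+\sqrt{t-r}\,\big).
\]
It follows that, locally uniformly in $\tau\ge0$,
\begin{equation}\label{Klim}
\mathbb A\,K_k(a_j;t+\tau/g,t)\longrightarrow\langle e_j,\chi(\tau)\ell_k\rangle .
\end{equation}

\textbf{Step 4.} Fix $\tau_0>0$ and let $g\ge\tau_0$. Integrate \eqref{bessel} with $X=a_j$ over $t\in[0,T+1]$, and keep only the region $r\le T$, $t-r\le\tau_0/g$. By \eqref{T} and Jensen's inequality,
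\[
g\mathcal J+g^{-1}\ge\int_0^{\tau_0}\sum_j\sum_{k\le d_0}m_j\big|\mathbb A\,K_k(a_j;t+\tau/g,t)\big|^2d\tau .
\]
By \eqref{Klim}, the right side tends to $\int_0^{\tau_0}\tr(M\chi\Gamma\chi^*)d\tau$. Letting $\tau_0\to\infty$ gives $\mathcal I(\chi)\le c_0$.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm-main}}\label{sec-upper}

\begin{proof}[Proof of Theorem \ref{thm-main}(i)]
Taking $\nu=\rho_*I$ with a small $s$ in Lemma \ref{lem-parabola} shows that $\fc<\infty$. Fix $\varepsilon>0$. We shall use the matrix
\[
E=\begin{pmatrix}0&-i\\-i&-2\end{pmatrix},\qquad(e^{\tau E})_{11}=(1+\tau)e^{-\tau},\qquad\int_0^\infty(1+\tau)^2e^{-2\tau}d\tau=\frac54 .
\]
A matrix is called stable if all its eigenvalues have negative real part.

\textbf{Step 1.} We find a finite-dimensional space $\mathfrak s=\fe\oplus\mathfrak m$, a self-adjoint operator $h$ on $\mathfrak s$, and an operator $D=0\oplus D_{\mathfrak m}$ with $D_{\mathfrak m}>0$, such that $A=-ih-\frac12D$ is stable and
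\begin{equation}\label{approx}
\mathcal I(\chi_A)<\fc+\varepsilon,\qquad\sum_j\|he_j\|^2<1+\varepsilon .
\end{equation}
Here $\chi_A(\tau)$ is the compression of $e^{\tau A}$ to $\fe$.

Choose $\chi\in\mathfrak X$ with $\mathcal I(\chi)<\fc+\varepsilon$, and $\delta>0$ with $(N-1)\delta^2<\varepsilon$. Rounding $\omega$ towards zero on finer and larger finite grids gives functions $\chi'\in\mathfrak X$ with finitely supported measures, which converge pointwise to $\chi$. By dominated convergence, one of them satisfies
\[
\int_0^\infty(1+\delta\tau)^2e^{-2\delta\tau}\tr(M\chi'\Gamma\chi'^*)d\tau<\fc+\varepsilon .
\]
By Naimark's theorem, $\chi'(\tau)$ is the compression of $e^{-i\tau\Xi}$, where $\Xi$ is self-adjoint on a finite-dimensional space $\fe'\supset\fe$. Moreover $\sum_j\|\Xi e_j\|^2\le1$.

Take $\mathfrak s=\fe'\otimes\mathbb C^2$, identify $\fe$ with $\fe\otimes(1,0)$, and put $A=-i\Xi\otimes I+\delta I\otimes E$. This matrix is stable, and $\chi_A(\tau)=(1+\delta\tau)e^{-\delta\tau}\chi'(\tau)$. Its damping $D\ge0$ vanishes on $\fe$, and $\sum_j\|he_j\|^2\le1+(N-1)\delta^2$. So \eqref{approx} holds. Finally, add to $D$ a small positive multiple of the projection onto $\mathfrak m=\mathfrak s\ominus\fe$. Stability and \eqref{approx} persist.

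\textbf{Step 2.} We build the controller. Its space is
\[
\mathcal K_0=\mathbb C\varphi_0\oplus\mathfrak m\oplus\mathbb C\varphi_1\oplus\fh',
\]
where $\fh'$ is a copy of $\fh$. The level $\varphi_0$ is the resting state, and $\varphi_1$ signals a detected jump. Let $S$ be the unitary that exchanges $\varphi_0$ and $\varphi_1$ and fixes their orthogonal complement. With $\psi_0=e_0\otimes\varphi_0$, we have
\[
\fh\otimes\mathcal K_0=\mathbb C\psi_0\oplus\mathfrak s\oplus\mathfrak f\oplus\mathfrak r,
\]
where
\[
\mathfrak s=(\fe\otimes\varphi_0)\oplus(e_0\otimes\mathfrak m),\qquad\mathfrak f=(\fh\otimes\varphi_1)\oplus(e_0\otimes\fh'),\qquad\mathfrak r=\fe\otimes(\mathfrak m\oplus\fh').
\]

Let $R>0$. Define $H_1$ to be $h$ on $\mathfrak s$, to be $R$ times the exchange of the two copies of $\fh$ on $\mathfrak f$, and to be zero on $\mathbb C\psi_0\oplus\mathfrak r$. On $\mathcal K_0$, let $D_1=0\oplus D_{\mathfrak m}\oplus0\oplus4RI$. Write $D_1=\sum_l|c_l\rangle\langle c_l|$ and put $C_l=|\varphi_0\rangle\langle c_l|$.

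For a large $\alpha>0$, use the Markov controller $(\alpha H_1,\sqrt\alpha\,C_l,S)$. Its Lindblad equation is $\dot\rho=(\alpha\mathbf G_0+\mathbf G_1)\rho$. Here $\mathbf G_1$ contains $H_0$ and the jumps of the plant, and does not depend on $\alpha$, while
\[
\mathbf G_0\rho=A_1\rho+\rho A_1^*+\sum_lC_l\rho C_l^*,\qquad A_1=-iH_1-\tfrac12D_1 .
\]

\textbf{Step 3.} We compute the steady state. The operator $A_1$ preserves the four summands. It is $0$ on $\psi_0$, it is $A$ on $\mathfrak s$, it is $R\,I\otimes E$ on $\mathfrak f$, and it is negative definite on $\mathfrak r$. Each $C_l$ maps $\mathfrak r$ into $\mathfrak s$, maps $\mathfrak s\oplus\mathfrak f$ into $\mathbb C\psi_0$, and annihilates $\psi_0$.

Thus $\mathbf G_0$ is block triangular, and has the same eigenvalues, with multiplicity, as $\rho\mapsto A_1\rho+\rho A_1^*$. The eigenvalue $0$ is simple, with eigenvector $\rho_0=|\psi_0\rangle\langle\psi_0|$, and all others have negative real part. For large $\alpha$, every initial state therefore converges to a unique steady state
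\begin{equation}\label{steady}
\rho_\alpha=\rho_0+\frac1\alpha\int_0^\infty e^{\tau\mathbf G_0}(\mathbf G_1\rho_0)\,d\tau+O(\alpha^{-2}).
\end{equation}
The integral converges because $\tr\mathbf G_1\rho_0=0$.

For some vector $\psi'$,
\[
\mathbf G_1\rho_0=\sum_{k\le d_0}|\ell_k\otimes\varphi_0\rangle\langle\ell_k\otimes\varphi_0|+\sum_{k>d_0}|L_ke_0\otimes\varphi_1\rangle\langle L_ke_0\otimes\varphi_1|+|\psi'\rangle\langle\psi_0|+|\psi_0\rangle\langle\psi'| .
\]
Under $e^{\tau\mathbf G_0}$, the last two terms keep their factor $\psi_0$. Since $M\psi_0=0$, they do not contribute to the cost. The two sums live on $\mathfrak s$ and on $\mathfrak f$. They evolve by $e^{\tau A_1}$, up to multiples of $\rho_0$. Hence
\begin{equation}\label{Jupper}
\mathcal J=\tr(M\rho_\alpha)=\frac1\alpha\Big\{\mathcal I(\chi_A)+\frac5{4R}\sum_{k>d_0}\langle L_ke_0,ML_ke_0\rangle\Big\}+O(\alpha^{-2}).
\end{equation}
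Furthermore, $[H_1,a_j]\psi_0=0$ and $[H_1,a_j^*]\psi_0=he_j$. By Lemma \ref{lem-markov} and \eqref{steady},
\[
\mathcal E=\alpha^2\sum_j\|he_j\|^2+O(\alpha).
\]
Fix $R$ so large that the braces in \eqref{Jupper} are less than $\fc+\varepsilon$, and take $\alpha=g/\sqrt{1+\varepsilon}$. For all large $g$, we get $\mathcal E\le g^2$ and $g\mathcal J\le(\fc+\varepsilon)\sqrt{1+\varepsilon}$. Since $\varepsilon$ is arbitrary, this and Proposition \ref{prop-lower} prove (i).
\end{proof}

\begin{rem}
The lower bound used only the forces on the $a_j^*$. In the upper bound, $[H_1,X]\psi_0=0$ for every other matrix unit $X$. Thus the limit is the same if the effort is summed over all $N^2$ matrix units. That effort does not depend on the target.
\end{rem}

\subsection{The commuting case of Theorem \ref{thm-main}}

\begin{proof}[Proof of Theorem \ref{thm-main}(ii) and (iii)]
Choose the basis so that also $\Gamma e_j=\gamma_je_j$. For $\chi\in\mathfrak X$, each diagonal entry $\nu_{jj}$ is a probability measure. Their second moments $s_j^2$ satisfy $\sum_js_j^2\le1$. Drop the off-diagonal entries of $\chi$, and apply Lemma \ref{lem-parabola} and H\"older's inequality. With sums over the indices for which $\gamma_j>0$,
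\begin{equation}\label{chain}
\mathcal I(\chi)\ge\sum_jm_j\gamma_j\int_0^\infty|\chi_{jj}|^2d\tau\ge\frac{3\pi}{5\sqrt5}\sum_j\frac{m_j\gamma_j}{s_j}\ge\frac{3\pi}{5\sqrt5}\Big\{\sum_j(m_j\gamma_j)^{2/3}\Big\}^{3/2}.
\end{equation}
For equality, take $\nu$ diagonal, with the parabolic densities of Lemma \ref{lem-parabola} and with $s_j$ proportional to $(m_j\gamma_j)^{1/3}$. When $\gamma_j=0$, take $\nu_{jj}=\delta_0$. This proves (ii).

Suppose that (iii) fails for some $n$. Then Proposition \ref{prop-lower} applies with $c_0=\fc$ to a sequence of Markov controllers of dimension at most $n$. The limit $\chi$ of the functions \eqref{chig} gives equality in \eqref{chain}. So, for an index with $\gamma_j>0$ and some $\beta>0$,
\begin{equation}\label{line}
\chi_{jj}(\tau)=\frac{3(\sin\beta\tau-\beta\tau\cos\beta\tau)}{(\beta\tau)^3}.
\end{equation}
By Lemma \ref{lem-markov}, the translates of $(\chi_g)_{jj}$ span a space of dimension at most $(Nn)^2$. Equivalently, all determinants $\det[(\chi_g)_{jj}(\tau_i+\tau_l')]$ of order $(Nn)^2+1$ vanish. This property passes to the limit. A smooth function with this property solves a linear differential equation with constant coefficients. If it tends to zero, it therefore decays exponentially. The function \eqref{line} tends to zero but does not decay exponentially, a contradiction.
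\end{proof}

\begin{rem}
For $N=2$, ordinary sideband cooling uses one resonant damped level. In Section \ref{sec-upper} this corresponds to $A=\left(\begin{smallmatrix}0&-i\\-i&-\delta\end{smallmatrix}\right)$, for which $\int_0^\infty|\chi_A|^2=(\delta+\delta^{-1})/2\ge1$. The best constant over all controllers is $3\pi/(5\sqrt5)\approx0.843$. At equal effort and large $g$, no controller improves on optimally damped sideband cooling of the undetected excitations by more than about $16\%$.
\end{rem}

\subsection{Proof of Theorem \ref{thm-qubit}}

\begin{proof}
By Remark \ref{rem-frame} and a change of the time unit, we may assume that $\omega_0=0$ and $\gamma=1$. Fix $\theta$, and take $\kappa,P,\lambda,F,\mu,\eta,G$ from Lemma \ref{lem-F}.

\textbf{Step 1.} We reduce to an equation with additive Fermion noise. Since $a^2=0$ and $\{a,a^*\}=I$, equation \eqref{twist} gives
\begin{equation}\label{additive}
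dz_a=(-\tfrac12z_a+v_a)dt-\sqrt{\gamma_\uparrow}\,z_I\,dW_2,\qquad
dz_{a^*}=(-\tfrac12z_{a^*}+v_{a^*})dt-\sqrt{\gamma_\downarrow}\,z_I\,dW_1 .
\end{equation}
Let $\overline{\mathcal H}$ be the conjugate Hilbert space. In $\mathcal H\oplus\overline{\mathcal H}$, define
\[
\bz_X(t)=\big(z_X(t),\overline{z_{X^*}(t)}\big),\qquad\bw(f)=-\Big(\sqrt{\gamma_\uparrow}\,w_2(f),\sqrt{\gamma_\downarrow}\,\overline{w_1(\overline f)}\Big).
\]
Put $\bz=\bz_a$ and $\bv(t)=\bz_{i[H(t),a]}(t)$. The map $\bw$ is a linear isometry. Writing $\bw(t)$ for the image of the indicator of $[0,t]$, we can state \eqref{additive} as
\begin{equation}\label{doubled}
d\bz=(-\tfrac12\bz+\bv)dt+d\bw .
\end{equation}
By \eqref{equal}, $\langle\bz_X(t),\bz_{X'}(t)\rangle=\langle\Psi(t),\{X^*,X'\}\Psi(t)\rangle$. Hence $\|\bv\|^2$ is the integrand of \eqref{E}, and
\begin{equation}\label{sphere}
\|\bz\|=1,\qquad2\re\langle\bz,\bv\rangle=\langle\Psi,i[H,\{a,a^*\}]\Psi\rangle=0 .
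\end{equation}

\textbf{Step 2.} We apply the response identity. For $X$ available at time $t$, the definitions give
\[
K_2(X;t,r)=\sqrt{\gamma_\uparrow}\,\langle\bz(r),\bz_X(t)\rangle,\qquad K_1(X^*;t,r)=\sqrt{\gamma_\downarrow}\,\overline{\langle\bz(r),\bz_X(t)\rangle}.
\]
Since $\gamma_\uparrow+\gamma_\downarrow=1$, \eqref{response} yields
\begin{equation}\label{resp2}
\langle\bw(f),\bz_X(t)\rangle=\int_0^t\overline{f(r)}\langle\bz(r),\bz_X(t)\rangle dr .
\end{equation}

For $f$ of compact support, put $\by(f)=\bw(f)-\int f(r)\bz(r)dr$. If $f$ is supported in $[0,t]$, then \eqref{resp2} says that $\by(f)$ is orthogonal to both $\bz(t)$ and $\bv(t)$. Also, \eqref{resp2} gives
\[
2\re\Big\langle\bw(f),\int f\bz\,dt\Big\rangle=2\re\iint_{r<t}\overline{f(r)}f(t)\langle\bz(r),\bz(t)\rangle\,dr\,dt=\Big\|\int f\bz\,dt\Big\|^2,
\]
so that $\|\by(f)\|=\|f\|_{L^2}$.

Let $\Pi$ be the projection onto the orthogonal complement of the range of $\bw$, and put $\zeta=\Pi\bz$. By \eqref{resp2} and \eqref{sphere},
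\[
1-\|\zeta(t)\|^2=\int_0^t|\langle\bz(r),\bz(t)\rangle|^2dr .
\]
The term $k=2$ of \eqref{bessel} therefore gives
\begin{equation}\label{pop}
\|z_a(t)\|^2\ge\gamma_\uparrow\big(1-\|\zeta(t)\|^2\big).
\end{equation}

\textbf{Step 3.} We complete the square. Let $\lambda_t(r)=\lambda(t-r)$ for $0\le r\le t$, and $\lambda_t(r)=0$ otherwise. Put
\[
\mathbf h(t)=\bv(t)+P\bz(t)-\by(\lambda_t).
\]
By \eqref{sphere} and Step 2, all cross terms vanish, so
\begin{equation}\label{square}
\|\mathbf h(t)\|^2\le\|\bv(t)\|^2+P^2+\|\lambda\|_{L^2}^2 .
\end{equation}
Applying $\Pi$ to \eqref{doubled} and to the definition of $\mathbf h$ gives
\[
\dot\zeta+(\tfrac12+P)\zeta+\lambda*\zeta=\Pi\mathbf h .
\]

Fix $T$, and let $\mathbf h_T$ be $\Pi\mathbf h$ on $[0,T]$ and zero afterwards. By uniqueness for this Volterra equation, $\zeta$ agrees on $[0,T]$ with the function whose Laplace transform is $(\widehat{\mathbf h}_T+\zeta(0))/F$. Since $|F|\ge\kappa$ and $1/F\in H^2$, Plancherel's theorem gives
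\[
\|\zeta\|_{L^2(0,T)}\le\kappa^{-1}\|\mathbf h\|_{L^2(0,T)}+C_\theta,
\]
with $C_\theta$ independent of $T$. If $\mathcal E\le g_\theta^2$, then \eqref{square} and \eqref{tight} imply
\[
\limsup_{T\to\infty}\frac1T\int_0^T\|\zeta\|^2dt\le\kappa^{-2}\big(g_\theta^2+P^2+\|\lambda\|^2_{L^2}\big)=q_\theta .
\]
By \eqref{pop}, $\mathcal J\ge\gamma_\uparrow(1-q_\theta)$.

\textbf{Step 4.} We construct an optimal controller. Let $\mathcal K$ be the antisymmetric Fock space over $L^2(\mu)$, in its vacuum. If the initial state of the plant is mixed, add a purifying factor. Let $b(t)$ be the annihilation operator of the function $e^{i\omega t}$, so that $\{b(t),b(r)^*\}=\eta(t-r)$. Put
\[
H(t)=a^*\otimes b(t)+a\otimes b(t)^*,\qquad Z=[a^*,a].
\]
The relations $aZ=a=-Za$ give
\[
i[H(t),a]=iZ\otimes b(t),\qquad i[H(t),Z\otimes b(\tau)]=i\eta(\tau-t)a .
\]
The first identity shows that $\|\bv(t)\|^2=\eta(0)=g_\theta^2$ at all times.

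The operator $X=Z\otimes b(\tau)$ anticommutes with $a$ and $a^*$. Thus $\{X,L_k\}=0$ and $\widetilde{\mathcal G}X=0$. Also $z_X(0)=0$. By Lemma \ref{lem-twist},
\[
z_X(t)=i\int_0^t\eta(\tau-r)z_a(r)dr .
\]
Taking $\tau=t$ gives $v_a=-\eta*z_a$. The first equation of \eqref{additive} therefore has the solution
\[
z_a(t)=G(t)z_a(0)-\sqrt{\gamma_\uparrow}\int_0^tG(t-r)z_I(r)\,dW_2(r).
\]
By the It\^o isometry,
\[
\|z_a(t)\|^2=|G(t)|^2\|z_a(0)\|^2+\gamma_\uparrow\int_0^t|G(r)|^2dr .
\]
By Lemma \ref{lem-F}(ii), the time average of this tends to $\gamma_\uparrow(1-q_\theta)$.
\end{proof}

\begin{rem}\label{rem-riccati}
If $\bv$ in \eqref{doubled} were unconstrained, one could use a feedback $\bv=-P\bz$ with any $P>0$. It has state cost $\gamma_\uparrow/(1+2P)$ and effort $P^2/(1+2P)$, and so it would give a cost of order $g^{-2}$. This feedback violates \eqref{sphere}. For $\gamma_\uparrow>0$, realizability thus changes the order of the optimal cost.
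\end{rem}

\begin{rem}
As $\theta\to0$, we have $1-q_\theta\sim\frac25\theta^2$ and $g_\theta\sim3\pi/(2\sqrt5\,\theta^2)$, in agreement with \eqref{closed}. The optimal force $X=i[H(t),a]$ satisfies $\{X,X^*\}=g^2I$. So \eqref{exact} is also the value under the stronger constraint $\{X,X^*\}\le g^2I$ at every time.
\end{rem}

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-markov}}]
This is an instance of the series product \cite{GJ}. Add one vacuum channel $\sA_l'$ for each $C_l$. Let $\mathcal K$ be the tensor product of $\mathbb C^n$, the Fock space of these channels, and a factor that purifies the initial state. Let $U_c$ be the unitary solution \cite{HP1} of
\[
dU_c=\Big\{(S-I)\sum_{k>d_0}d\Lambda_k+\sum_l\big(C_l\,d\sA_l'^*-C_l^*\,d\sA_l'-\tfrac12C_l^*C_l\,dt\big)\Big\}U_c,\qquad U_c(0)=I .
\]
Then $H(t)=U_c(t)^*HU_c(t)$ satisfies Definition \ref{def-controller}. The resulting $U$ is also adapted with respect to the added channels.

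The operator $U_c(t)$ commutes with $\Upsilon(t)$ and with all operators on $\fh$. By the product formula, $\widetilde U=U_cU$ solves a Hudson--Parthasarathy equation with constant coefficients. Its Hamiltonian is $H_0+H$, and its creation coefficients are $L_k$ $(k\le d_0)$, $SL_k$ $(k>d_0)$ and $C_l$. Its reduced state on $\fh\otimes\mathbb C^n$ is therefore $\rho(t)$. For $X$ on $\fh$,
\[
U^*XU=\widetilde U^*X\widetilde U,\qquad U^*[H(t),X]U=\widetilde U^*[H,X]\widetilde U .
\]
This proves the two formulas.

For an operator $X'$ on $\fh\otimes\mathbb C^n$, put $\widetilde z_{X'}=\widetilde U^*X'\Upsilon\widetilde U\Omega$. Then $\widetilde z_X=z_X$ for $X$ on $\fh$. As in Lemma \ref{lem-twist}, $d\widetilde z_{X'}$ is the sum of $\widetilde z_{\mathcal G'X'}dt$ and It\^o differentials, where $\mathcal G'$ is a fixed linear map. The It\^o integrals over $[t,t+s]$ are orthogonal to $z_X(t)$. Hence
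\[
\langle z_X(t+s),z_X(t)\rangle=\langle\widetilde z_{e^{s\mathcal G'}X}(t),z_X(t)\rangle .
\]
The required space consists of all conjugate-linear functionals of $e^{s\mathcal G'}X$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-F}}]
Put $c=\kappa\cos\theta$ and $\beta=\kappa\sin\theta$. By \eqref{param},
\begin{equation}\label{relations}
\frac2\pi(\beta-c\theta)=1,\qquad\kappa^2q_\theta=\frac{2\beta^3}{3\pi}=\frac1{2\pi}\int(\beta^2-\omega^2)_+d\omega,\qquad g_\theta^2-\frac1{12}=\frac{2\beta^3}{9\pi}-\frac{c^2}3 .
\end{equation}

\textbf{Step 1.} We define $F$. Let $f(\omega)=\log\{\kappa^2/(\omega^2+c^2)\}$ for $|\omega|\le\beta$, and put
\[
F(s)=(s+|c|)\exp\Big\{\frac1{2\pi}\int_{-\beta}^\beta\frac{f(\omega)}{s+i\omega}\,d\omega\Big\},\qquad\re s>0 .
\]
Then $\log|F|$ is the Poisson integral of $\frac12\log\max\{\kappa^2,\omega^2+c^2\}$. Therefore $F$ is bounded on bounded subsets of the half-plane, and
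\begin{equation}\label{modulus}
|F(s)|\ge\max\{\kappa,|s+c|\},\qquad|F(i\omega)|^2=\omega^2+c^2+(\beta^2-\omega^2)_+\quad\text{a.e.}
\end{equation}
In particular $1/F\in H^2$. The function $F(s)/s$ extends holomorphically to a neighbourhood of infinity.

\textbf{Step 2.} We expand $F$ at infinity. Let $f_j=\frac1{2\pi}\int_{-\beta}^\beta\omega^jf\,d\omega$. The odd moments vanish. Since $f(\pm\beta)=0$, integration by parts gives
\[
f_0=\frac2\pi\int_0^\beta\frac{\omega^2d\omega}{\omega^2+c^2},\qquad f_2=\frac2{3\pi}\int_0^\beta\frac{\omega^4d\omega}{\omega^2+c^2}=\frac{2\beta^3}{9\pi}-\frac{c^2}3f_0 .
\]
Let $c_-=\max\{-c,0\}$. For either sign of $c$, evaluating the first integral gives $f_0+2c_-=\frac2\pi(\beta-c\theta)=1$. Also,
\[
\log\frac{s+|c|}{s+c}=\frac{2c_-}s+\frac{2c_-^3}{3s^3}+O(s^{-5}).
\]
Combining these facts with \eqref{relations}, we obtain
\begin{equation}\label{log}
\log\frac{F(s)}{s+c}=\frac1s-\frac{g_\theta^2-\frac1{12}}{s^3}+O(s^{-5}).
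\end{equation}
Since $P=c+\frac12$, exponentiation gives
\begin{equation}\label{expansion}
F(s)=s+\frac12+P+\frac Ps+\frac{P/2-g_\theta^2}{s^2}+O(s^{-3}).
\end{equation}

\textbf{Step 3.} We prove (i). Suppose that $\phi$ is bounded and holomorphic in the right half-plane, real on the positive axis, and holomorphic at infinity with $\phi(\infty)=0$. Then $\phi\in H^2$, and Cauchy's theorem on large half-discs gives
\begin{equation}\label{sumrule}
\frac1{2\pi}\int2\re\phi(i\omega)\,d\omega=\lim_{s\to\infty}s\phi(s).
\end{equation}

By \eqref{expansion}, $F-s-\frac12-P$ is such a function. So it equals $\widehat\lambda$ for some $\lambda\in L^2(\mathbb R^+)$. The function $\phi=(P+\frac12-s)\widehat\lambda+P$ is of the same kind, and $s\phi(s)\to P^2+g_\theta^2$. Since $(P+\frac12)^2-2P=c^2$, on the imaginary axis we have
\[
|F|^2=\omega^2+c^2+2\re\phi+|\widehat\lambda|^2 .
\]
Compare this with \eqref{modulus} and integrate. By \eqref{relations}, \eqref{sumrule} and Plancherel's theorem, we get \eqref{tight}.

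\textbf{Step 4.} We prove (ii). Let $\Sigma(s)=(s+c)/F(s)$. By \eqref{modulus} and the maximum principle, $|\Sigma|<1$ in the half-plane, and
\[
1-|\Sigma(i\omega)|^2=\kappa^{-2}(\beta^2-\omega^2)_+ .
\]
The function $\frac{1+\Sigma}{2(1-\Sigma)}$ has positive real part, and it is purely imaginary at $i\omega$ for large $|\omega|$. By \eqref{log}, near infinity it equals
\[
\frac12\coth\Big(\frac12\log\frac{F(s)}{s+c}\Big)=s+\frac{g_\theta^2}s+O(s^{-3}).
\]
The Herglotz representation therefore has the form
\[
\frac{1+\Sigma(s)}{2(1-\Sigma(s))}=s+\int\frac{\mu(d\omega)}{s+i\omega}=s+\widehat\eta(s),
\]
where $\mu\ge0$ has compact support and mass $g_\theta^2$. The measure is nonzero, because $|\Sigma(i\omega)|<1$ for $|\omega|<\beta$. It follows that
\[
\widehat G=\big(s+\tfrac12+\widehat\eta\big)^{-1}=1-\Sigma .
\]
Finally, $|1-\Sigma|^2=2\re(1-\Sigma)-(1-|\Sigma|^2)$ and $s(1-\Sigma(s))\to1$. By \eqref{sumrule} and \eqref{relations}, $\int_0^\infty|G|^2dt=1-q_\theta$.
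\end{proof}

\end{document}
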